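# Federated Majorize-Minimization: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FedMM algorithm of Dieuleveut, Fort, Hegazy and Wai aggregates compressed surrogate parameters and projects the result onto the surrogate space. We give a short, self-contained proof of its finite time convergence theorem, for the full range of step sizes and with smaller constants. At each iterate, the objective has a quadratic upper bound whose minimizer belongs to the surrogate space. Projecting can only decrease this bound, so the analysis reduces to that of an unconstrained method. The same argument removes the variance floor of the original theorem and gives the rate $O(1/\sqrt{nT}+1/T)$ for $n$ agents and $T$ rounds, with a fixed batch size.

## 1. Introduction

Let $n$ agents, with data distributions $\pi_1,\dots,\pi_n$ and positive weights $\mu_1,\dots,\mu_n$ summing to one, seek to solve

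$$
\operatorname{argmin}_{\theta\in\mathbb R^d}\ \big(f(\theta)+g(\theta)\big),\qquad f(\theta):=\mathbb E_{Z\sim\pi}[\ell(Z,\theta)],\qquad \pi:=\sum_{i=1}^n\mu_i\pi_i .
$$

The penalty $g$ is proper, lower semicontinuous and convex, and $f$ is finite on the domain $\Theta$ of $g$. We take $f+g$ to be bounded below, since the bounds in question are otherwise vacuous.

Dieuleveut, Fort, Hegazy and Wai (2025), hereafter DFHW, proposed a federated Majorize-Minimization (MM) method for this problem, called FedMM. Its iterates lie in a convex set $\mathcal S$ that parameterizes the surrogate functions. Compression and control variates can push an update out of $\mathcal S$, so the server projects it back.

The main result of DFHW, their Theorem 1, is a finite time bound for this scheme. Its proof uses four propositions, four lemmas and a corollary. It compares the projected random step with the projected exact step in both directions, and then tunes a Lyapunov inequality with two free parameters. The bound contains a variance term that does not vanish with the step size, which DFHW attribute to the bias of the projection. We know of no other proof.

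The proof given here has two lemmas and rests on one observation:

> *The exact MM update never leaves $\mathcal S$. The quadratic upper bound on the objective is therefore centered at a point of $\mathcal S$, and projecting onto $\mathcal S$ can only decrease it.*

The two projected steps no longer need to be compared, and no bias term appears. What remains is a second moment computation and a telescoping sum.

**Outline.** Section 2 recalls the framework and the algorithm, and Section 3 discusses related work. Section 4 states our bound (Theorem 1), followed by the theorem of DFHW (Corollary 1). The complete proof is in Appendix A. Appendix B, which that proof does not use, treats a variant of the framework.

**Notations.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm, and $[n]:=\{1,\dots,n\}$. For a symmetric positive definite matrix $\mathsf B$, set $\langle a,b\rangle_{\mathsf B}:=a^\top\mathsf Bb$, $\|a\|_{\mathsf B}^2:=\langle a,a\rangle_{\mathsf B}$ and $\Pi(y,\mathsf B):=\operatorname{argmin}_{s\in\mathcal S}\|s-y\|_{\mathsf B}$.

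## 2. Linearly Parameterized Surrogates and Federated MM

### 2.1 The surrogate functions

The framework of DFHW consists of two conditions.

**MM-1.** There are a convex set $\mathcal S\subseteq\mathbb R^q$ and measurable maps $\psi:\Theta\to\mathbb R$, $\phi:\Theta\to\mathbb R^q$ and $\bar S:\mathbb R^p\times\Theta\to\mathcal S$ such that, for all $\theta,\tau\in\Theta$, the vector $\bar S(Z,\tau)$ is $\pi$-integrable and

$$
f(\theta)\le f(\tau)+\psi(\theta)-\psi(\tau)-\big\langle\mathbb E_\pi[\bar S(Z,\tau)],\ \phi(\theta)-\phi(\tau)\big\rangle .
$$

**MM-2.** For each $s\in\mathcal S$, the function $g+\psi-\langle s,\phi\rangle$ has a unique minimizer $\mathsf T(s)\in\Theta$, and $\mathsf T$ is measurable.

The local and global mean fields are

$$
\mathsf h_i(s):=\mathbb E_{\pi_i}[\bar S(Z,\mathsf T(s))]-s,\qquad \mathsf h(s):=\sum_{i=1}^n\mu_i\mathsf h_i(s)=\mathbb E_{\pi}[\bar S(Z,\mathsf T(s))]-s .
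$$

### 2.2 The FedMM algorithm

The inputs are step sizes $\gamma_t\in(0,1]$, a parameter $\alpha\ge0$, a participation rate $\mathsf p\in(0,1]$, a point $\hat S_0\in\mathcal S$ and control variates $V_{0,i}\in\mathbb R^q$. The server sets $V_0:=\sum_i\mu_iV_{0,i}$.

In round $t+1$, agent $i$ has an oracle $\mathsf S_{t+1,i}$, a random compression operator $\mathrm{Quant}_{t+1,i}$, and an indicator $U_{t+1,i}\in\{0,1\}$ of being active. The agents compute

$$
Q_{t+1,i}=\frac{U_{t+1,i}}{\mathsf p}\,\mathrm{Quant}_{t+1,i}\big(\mathsf S_{t+1,i}-\hat S_t-V_{t,i}\big),\qquad V_{t+1,i}=V_{t,i}+\alpha Q_{t+1,i},
$$

and the server computes

$$
H_{t+1}=V_t+\sum_{i=1}^n\mu_iQ_{t+1,i},\qquad \hat S_{t+1}=\Pi(\hat S_t+\gamma_{t+1}H_{t+1},\mathsf B_t),\qquad V_{t+1}=V_t+\alpha\sum_{i=1}^n\mu_iQ_{t+1,i}.
$$

This is Algorithm 2 of DFHW, written so that an inactive agent sends zero. Note that $V_t=\sum_i\mu_iV_{t,i}$ for all $t$, because both sides have the same initial value and the same increments.

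## 3. Related Works

**Control variates without a projection.** The control variates come from DIANA (Mishchenko et al., 2019; Horváth et al., 2019). Dieuleveut et al. (2021) used them for federated EM with $\mathcal S=\mathbb R^q$, and obtained a bound with no variance floor. Our Lemma 2 is a condensed form of the variance argument of these papers and of DFHW, and we follow DFHW in treating partial participation as compression. The final summation is the usual one for nonconvex stochastic gradient descent (Ghadimi and Lan, 2013).

**Projected stochastic methods.** The analysis of projected stochastic gradient descent by Ghadimi et al. (2016) has a variance floor, which they reduce with large batches. Variance reduction is another remedy (Reddi et al., 2016; Li and Li, 2018). Fort and Moulines (2023) developed it for variable metrics and EM.

Davis and Drusvyatskiy (2019) avoid large batches by working with the Moreau envelope, and Zheng and Lamperski (2025) by working with the Goldstein subdifferential. Our Lemma 1 is closest to the argument of Davis and Drusvyatskiy, who use that projecting reduces the distance to a proximal point. In the MM setting an explicit point plays this role, and the objective itself serves as the Lyapunov function.

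**Stochastic MM.** Convex combinations of surrogate parameters stay in $\mathcal S$. This fact is familiar from stochastic EM (Delyon et al., 1999), and DFHW use it to define their centralized algorithm. The quadratic bound (7) below also occurs within their proof. Our contribution is to combine these two facts to eliminate the projection.

## 4. Theoretical Analysis

We keep the labels that DFHW give to the assumptions. Their conditions A1 and A2, on convexity and differentiability, are not needed.

**Stochasticity and compression.** Let $\mathcal F_t$ be the $\sigma$-field generated by the initial values and the first $t$ rounds, and write $\mathbb E_t:=\mathbb E[\,\cdot\,|\mathcal F_t]$.

**A3.** Given $\mathcal F_t$, the oracles $\mathsf S_{t+1,i}$, $i\in[n]$, are independent. They satisfy $\mathbb E_t\mathsf S_{t+1,i}=\hat S_t+\mathsf h_i(\hat S_t)$ and $\mathbb E_t\|\mathsf S_{t+1,i}-\mathbb E_t\mathsf S_{t+1,i}\|^2\le\sigma_i^2$, for constants $\sigma_i>0$.

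**A4.** Each $\mathrm{Quant}_{t+1,i}$ is a copy of a random operator $\mathrm{Quant}$, drawn independently of the past and of the other draws of the round. For some $\omega\ge0$ and all $x\in\mathbb R^q$, we have $\mathbb E\,\mathrm{Quant}(x)=x$ and $\mathbb E\|\mathrm{Quant}(x)-x\|^2\le\omega\|x\|^2$.

**A5.** Each $U_{t+1,i}$ is a Bernoulli variable with mean $\mathsf p$, drawn independently of the past and of the other draws of the round.

**Model.**

**A6.** Each $\mathsf h_i$ is $L_i$-Lipschitz on $\mathcal S$, and $\mathsf h$ is bounded on $\mathcal S$.

**A7.** There are positive constants $C_\star,C_{\star\star},v_{\min},v_{\max}$ and symmetric matrices $\mathsf B(s)$ with spectrum in $[v_{\min},v_{\max}]$ such that, for all $s,s'\in\mathcal S$,

$$
\begin{aligned}
\|\phi(\mathsf T(s'))-\phi(\mathsf T(s))-\mathsf B(s)(s'-s)\|&\le C_\star\|s'-s\|^2,\\
|\langle s'-s,\ \phi(\mathsf T(s'))-\phi(\mathsf T(s))\rangle|&\le C_{\star\star}\|s'-s\|^2 .
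\end{aligned}
$$

**The projection.**

**A8.** The convex set $\mathcal S$ is closed, and FedMM uses the $\mathcal F_t$-measurable matrix $\mathsf B_t:=\mathsf B(\hat S_t)$.

**Finite time analysis.** The stationarity criterion of DFHW is

$$
\bar{\mathcal E}_{t+1}:=\gamma_{t+1}^{-2}\,\big\|\Pi\big(\hat S_t+\gamma_{t+1}\mathsf h(\hat S_t),\mathsf B_t\big)-\hat S_t\big\|_{\mathsf B_t}^2 ,
$$

and their constants are

$$
\omega_{\mathsf p}:=\frac{1+\omega}{\mathsf p}-1,\quad \bar C:=C_{\star\star}+C_\star\sup_{\mathcal S}\|\mathsf h\|,\quad \sigma^2:=n\sum_{i=1}^n\mu_i^2\sigma_i^2,\quad L^2:=n\sum_{i=1}^n\mu_i^2L_i^2 .
$$

The optimality gap and the error of the control variates are measured by

$$
F(s):=(f+g)(\mathsf T(s))-\inf(f+g),\qquad F_t:=\mathbb E F(\hat S_t),\qquad G_t:=\sum_{i=1}^n\mu_i^2\,\mathbb E\|V_{t,i}-\mathsf h_i(\hat S_t)\|^2 .
$$

We use the abbreviations

$$
\bar\gamma:=\min\Big\{1,\frac{v_{\min}}{2\bar C}\Big\},\qquad \Sigma:=v_{\max}(1+3\omega_{\mathsf p})\frac{\sigma^2}{n},
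$$

$$
\kappa:=\frac{\omega_{\mathsf p}}{\alpha^2}\frac{v_{\max}}{v_{\min}}\frac{L^2}{n},\qquad R_t:=\Big(\frac2\alpha-1\Big)\omega_{\mathsf p}v_{\max}G_t ,
$$

with $\kappa:=0$ and $R_t:=0$ when $\omega_{\mathsf p}=0$.

**Theorem 1.** *Assume MM-1, MM-2 and A3 to A8, and let $\gamma_t\le\bar\gamma$ for all $t$. If $\omega_{\mathsf p}>0$, assume also that*

$$
0<\alpha\le\frac1{1+\omega_{\mathsf p}},\qquad \gamma_{t+1}\le\gamma_t\ \text{ for all } t,\qquad 16\kappa\gamma_1^2\le1 . \tag{1}
$$

*Then $\bar{\mathcal E}_{t+1}=\|\mathsf h(\hat S_t)\|_{\mathsf B_t}^2$ for all $t\ge0$, and for every $T\ge1$,*

$$
\sum_{t=1}^T\gamma_t\,\mathbb E[\bar{\mathcal E}_t]\le3F_0+\frac2{\bar\gamma}\Big(\gamma_1^2R_0+\Sigma\sum_{t=1}^T\gamma_t^2\Big). \tag{2}
$$

Bounding $\gamma_t/\bar\gamma$ by one gives the main theorem of DFHW.

**Corollary 1** (Theorem 1 of DFHW). *Assume MM-1, MM-2 and A3 to A8, and let $T\ge1$.*

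*(A) Case $\omega_{\mathsf p}=0$. If $\alpha\in[0,1]$ and $\gamma_t<v_{\min}/(2\bar C)$ for all $t$, then*

$$
\sum_{t=1}^T\frac{\gamma_t}4\Big(1-\frac{2\bar C}{v_{\min}}\gamma_t\Big)\mathbb E[\bar{\mathcal E}_t]\le F_0+v_{\max}\frac{\sigma^2}n\sum_{t=1}^T\gamma_t .
$$

*(B) Case $\omega_{\mathsf p}>0$. If (1) holds and $1-2\bar C\gamma_t/v_{\min}-64\kappa\gamma_t^2>0$ for all $t$, then*

$$
\sum_{t=1}^T\frac{\gamma_t}4\Big(1-\frac{2\bar C}{v_{\min}}\gamma_t-64\kappa\gamma_t^2\Big)\mathbb E[\bar{\mathcal E}_t]\le F_0+\frac{4\omega_{\mathsf p}v_{\max}}\alpha\gamma_1G_0+2v_{\max}(1+5\omega_{\mathsf p})\frac{\sigma^2}n\sum_{t=1}^T\gamma_t .
$$

Keeping the factor $\gamma_t/\bar\gamma$ gives a rate that tends to zero.

**Corollary 2.** *In the setting of Theorem 1, suppose that $0<F_0<\infty$ and set $\gamma_{\max}:=\min\{\bar\gamma,1/(4\sqrt\kappa)\}$. Use the constant step size $\gamma:=\min\{\gamma_{\max},\sqrt{3\bar\gamma F_0/(2\Sigma T)}\}$. If $\tau$ is uniform on $[T]$ and independent of the algorithm, then*

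$$
\mathbb E[\bar{\mathcal E}_\tau]\le\frac1T\Big(\frac{3F_0}{\gamma_{\max}}+2R_0\Big)+2\sqrt{\frac{6F_0\,v_{\max}(1+3\omega_{\mathsf p})\,\sigma^2}{\bar\gamma\,nT}} .
$$

*(Parameters and constants).* The condition $16\kappa\gamma_1^2\le1$ is exactly the upper bound that DFHW impose on $\gamma_1$. Theorem 1 therefore covers every choice of parameters that their theorem allows.

*(Convergence guarantee).* The noise enters (2) through $\sum_t\gamma_t^2$, whereas it enters Corollary 1 through $\sum_t\gamma_t$. Corollary 2 has the same order in $n$ and $T$ as the bound of Dieuleveut et al. (2021) for $\mathcal S=\mathbb R^q$.

*(Range of $\bar S$).* The proof uses that $\bar S$ takes its values in $\mathcal S$, which is part of MM-1 as DFHW state it. Appendix B shows that Corollary 1 also holds without this requirement.

## 5. Conclusion

Under the assumptions of DFHW, the projected update of FedMM satisfies the descent inequality of an unprojected one. This shortens the convergence proof and removes the variance floor. Like the original proof, ours needs $v_{\min}>0$ and a projection in the metric $\mathsf B(\hat S_t)$. It does not settle the case of a Euclidean projection with general $\mathsf B$, or the singular metric that arises in dictionary learning.

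## Appendix A. Proof of Theorem 1

### A.1 Preliminaries

We use two textbook properties of a closed convex set $\mathcal S$ (see, e.g., Bauschke and Combettes, 2011).

First, $\mathcal S$ is an intersection of closed half-spaces, so it contains the mean of every integrable $\mathcal S$-valued random vector. In particular it contains $s+\mathsf h(s)=\mathbb E_\pi[\bar S(Z,\mathsf T(s))]$. By convexity,

$$
s+\gamma\,\mathsf h(s)\in\mathcal S\qquad\text{for all } s\in\mathcal S,\ \gamma\in[0,1]. \tag{3}
$$

This already proves that $\bar{\mathcal E}_{t+1}=\|\mathsf h(\hat S_t)\|_{\mathsf B_t}^2$.

Second, projecting does not increase the distance to a point of $\mathcal S$:

$$
\|\Pi(y,\mathsf B)-c\|_{\mathsf B}\le\|y-c\|_{\mathsf B}\qquad\text{for all } y\in\mathbb R^q,\ c\in\mathcal S . \tag{4}
$$

Taking $c=\hat S_t$ gives

$$
D_t:=\mathbb E\|\hat S_{t+1}-\hat S_t\|_{\mathsf B_t}^2\le\gamma_{t+1}^2\,\mathbb E\|H_{t+1}\|_{\mathsf B_t}^2 . \tag{5}
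$$

We may assume that $F_0$ and $R_0$ are finite, since otherwise there is nothing to prove.

### A.2 Removing the projection

**Lemma 1.** *Let $s\in\mathcal S$, $x\in\mathbb R^q$, $\mathsf B:=\mathsf B(s)$ and $s':=\Pi(s+x,\mathsf B)$. Then*

$$
F(s')\le F(s)-\langle\mathsf h(s),x\rangle_{\mathsf B}+\frac1{2\bar\gamma}\|x\|_{\mathsf B}^2 . \tag{6}
$$

*Proof.* Let $\theta:=\mathsf T(s)$, $\theta':=\mathsf T(s')$ and $\delta:=\phi(\theta')-\phi(\theta)$. By MM-1 at $\tau=\theta$ and by the minimality of $\theta'$ in MM-2,

$$
f(\theta')-f(\theta)\le\psi(\theta')-\psi(\theta)-\langle s+\mathsf h(s),\delta\rangle,\qquad g(\theta')-g(\theta)\le\psi(\theta)-\psi(\theta')+\langle s',\delta\rangle .
$$

Add the two inequalities and apply A7:

$$
F(s')-F(s)\le\langle s'-s,\delta\rangle-\langle\mathsf h(s),\delta\rangle\le-\langle\mathsf h(s),s'-s\rangle_{\mathsf B}+\frac{\bar C}{v_{\min}}\|s'-s\|_{\mathsf B}^2 . \tag{7}
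$$

Now use $\bar C/v_{\min}\le1/(2\bar\gamma)$ and complete the square around $c:=s+\bar\gamma\,\mathsf h(s)$. This point lies in $\mathcal S$ by (3), so (4) applies:

$$
2\bar\gamma\big(F(s')-F(s)\big)\le\|s'-c\|_{\mathsf B}^2-\|s-c\|_{\mathsf B}^2\le\|s+x-c\|_{\mathsf B}^2-\|s-c\|_{\mathsf B}^2 .
$$

The right-hand side equals $\|x\|_{\mathsf B}^2-2\bar\gamma\langle\mathsf h(s),x\rangle_{\mathsf B}$. ∎

### A.3 Variance of the aggregated field

**Lemma 2.** *Suppose that $\omega_{\mathsf p}=0$ or that $0<\alpha\le1/(1+\omega_{\mathsf p})$. For all $t\ge0$, we have $\mathbb E_tH_{t+1}=\mathsf h(\hat S_t)$ and, with all terms finite,*

$$
\mathbb E\|H_{t+1}-\mathsf h(\hat S_t)\|_{\mathsf B_t}^2\le R_t-R_{t+1}+\Sigma+4\kappa D_t . \tag{8}
$$

*Proof.* Write $u_{t,i}:=\mathsf h_i(\hat S_t)-V_{t,i}$ and $Q_i:=Q_{t+1,i}$. By A3, the vector that agent $i$ compresses has conditional mean $u_{t,i}$ and conditional second moment at most $\|u_{t,i}\|^2+\sigma_i^2$. By A4 and A5, compression and participation preserve the mean and multiply the second moment by at most $(1+\omega)/\mathsf p$. Hence

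$$
\mathbb E_tQ_i=u_{t,i},\qquad \mathbb E_t\|Q_i\|^2\le(1+\omega_{\mathsf p})\big(\|u_{t,i}\|^2+\sigma_i^2\big). \tag{9}
$$

Given $\mathcal F_t$, the terms of $H_{t+1}-\mathsf h(\hat S_t)=\sum_i\mu_i(Q_i-u_{t,i})$ are centered and independent. So $H_{t+1}$ is conditionally unbiased, and

$$
\mathbb E\|H_{t+1}-\mathsf h(\hat S_t)\|_{\mathsf B_t}^2\le v_{\max}\Big(\omega_{\mathsf p}G_t+(1+\omega_{\mathsf p})\frac{\sigma^2}n\Big). \tag{10}
$$

If $\omega_{\mathsf p}=0$, the term in $G_t$ is absent and this is (8).

Otherwise, let $d_i:=\mathsf h_i(\hat S_{t+1})-\mathsf h_i(\hat S_t)$, so that $u_{t+1,i}-d_i=u_{t,i}-\alpha Q_i$. We bound the squared norm of this vector from below by Young's inequality, and from above by (9) and $\alpha(1+\omega_{\mathsf p})\le1$:

$$
\begin{aligned}
\|u_{t+1,i}-d_i\|^2&\ge\Big(1-\frac\alpha2\Big)\|u_{t+1,i}\|^2-\frac2\alpha\|d_i\|^2,\\
\mathbb E_t\|u_{t,i}-\alpha Q_i\|^2&=(1-2\alpha)\|u_{t,i}\|^2+\alpha^2\,\mathbb E_t\|Q_i\|^2\le(1-\alpha)\|u_{t,i}\|^2+\alpha\sigma_i^2 .
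\end{aligned}
$$

By A6 and A7, $\mathbb E\|d_i\|^2\le L_i^2D_t/v_{\min}$. Take expectations and sum over $i$ with weights $2\mu_i^2/\alpha$:

$$
G_t+\Big(\frac2\alpha-1\Big)G_{t+1}\le\Big(\frac2\alpha-1\Big)G_t+\frac{2\sigma^2}n+\frac{4L^2}{\alpha^2nv_{\min}}D_t . \tag{11}
$$

Multiplying (11) by $\omega_{\mathsf p}v_{\max}$ and inserting the result in (10) gives (8).

Finiteness follows by induction. If $R_t<\infty$, then $H_{t+1}$ is square integrable by (10) and the boundedness of $\mathsf h$. Then $D_t<\infty$ by (5), and $R_{t+1}<\infty$ by (11). ∎

### A.4 Conclusion of the proof

Fix $t$ and set $\gamma:=\gamma_{t+1}$, $A:=\mathbb E\|\mathsf h(\hat S_t)\|_{\mathsf B_t}^2=\mathbb E[\bar{\mathcal E}_{t+1}]$ and $M:=\mathbb E\|H_{t+1}\|_{\mathsf B_t}^2$. By unbiasedness, the left-hand side of (8) is $M-A$. By (5) and (1), $4\kappa D_t\le M/4$. Therefore

$$
M\le\tfrac43\big(A+R_t-R_{t+1}+\Sigma\big).
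$$

Apply Lemma 1 with $s=\hat S_t$ and $x=\gamma H_{t+1}$, and take expectations. This shows inductively that $F_{t+1}$ is finite and, since $\gamma\le\bar\gamma$,

$$
\gamma A\le F_t-F_{t+1}+\frac{\gamma^2}{2\bar\gamma}M\le F_t-F_{t+1}+\frac23\gamma A+\frac{2\gamma^2}{3\bar\gamma}\big(R_t-R_{t+1}+\Sigma\big).
$$

Rearranging,

$$
\gamma_{t+1}\mathbb E[\bar{\mathcal E}_{t+1}]\le3(F_t-F_{t+1})+\frac2{\bar\gamma}\,\gamma_{t+1}^2\big(R_t-R_{t+1}+\Sigma\big).
$$

Sum over $t=0,\dots,T-1$ and use $F_T\ge0$. We have $\sum_{t<T}\gamma_{t+1}^2(R_t-R_{t+1})\le\gamma_1^2R_0$, because either all $R_t$ vanish, or they are nonnegative and the step sizes are nonincreasing. This proves (2). ∎

### A.5 Proofs of the corollaries

*Corollary 1.* In both cases the hypotheses give $\gamma_t<v_{\min}/(2\bar C)$, and the step sizes of FedMM are at most one. Hence $\gamma_t\le\bar\gamma$ and Theorem 1 applies. Each left-hand side is at most

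$$
\frac14\sum_{t=1}^T\gamma_t\mathbb E[\bar{\mathcal E}_t]\le\frac34F_0+\frac12\gamma_1R_0+\frac12v_{\max}(1+3\omega_{\mathsf p})\frac{\sigma^2}n\sum_{t=1}^T\gamma_t .
$$

We have $R_0=0$ in case (A), and $R_0\le2\omega_{\mathsf p}v_{\max}G_0/\alpha$ in case (B). The stated bounds follow term by term. ∎

*Corollary 2.* Set $a:=3F_0/T$ and $b:=2\Sigma/\bar\gamma$. Dividing (2) by $\gamma T$ gives $\mathbb E[\bar{\mathcal E}_\tau]\le a/\gamma+b\gamma+2R_0/T$. For $\gamma=\min\{\gamma_{\max},\sqrt{a/b}\}$, we have $a/\gamma+b\gamma\le a/\gamma_{\max}+2\sqrt{ab}$. ∎

## Appendix B. Statistics with Values Outside $\mathcal S$

One may wish to project onto a set that does not contain the range of $\bar S$. This falls outside MM-1, and (3) may fail. Lemma 1 can then be replaced by an inequality of the kind used by Reddi et al. (2016) and Li and Li (2018), and in the unconstrained case by Li et al. (2021).

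**Proposition 1.** *Corollary 1 remains true if $\bar S$ is allowed to take any value in $\mathbb R^q$ and the step sizes are not required to be at most one.*

*Proof.* Neither (7) nor Lemma 2 uses these two requirements. Fix $t$, and take all norms and scalar products in the metric $\mathsf B_t$. Write $\gamma:=\gamma_{t+1}$, $h:=\mathsf h(\hat S_t)$, $H:=H_{t+1}$ and

$$
a:=\frac{\hat S_{t+1}-\hat S_t}\gamma,\qquad b:=\frac{\Pi(\hat S_t+\gamma h,\mathsf B_t)-\hat S_t}\gamma .
$$

Then $\|b\|^2=\bar{\mathcal E}_{t+1}$. The vectors $a$ and $b$ are the projections of $H$ and $h$ onto the closed convex set $(\mathcal S-\hat S_t)/\gamma$, which contains $0$. Their optimality conditions give $\langle H-a,a-b\rangle\ge0$ and $\langle h-b,b\rangle\ge0$. Hence

$$
2\langle h,a\rangle+\|H-h\|^2-\|a\|^2-\|b\|^2=\|H-h-a+b\|^2+2\langle H-a,a-b\rangle+2\langle h-b,b\rangle\ge0 .
$$

Use this lower bound on $\langle h,a\rangle$ in (7), take expectations, and apply Lemma 2:

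$$
\gamma\,\mathbb E[\bar{\mathcal E}_{t+1}]\le2(F_t-F_{t+1})+\gamma(R_t-R_{t+1}+\Sigma)-\gamma\Big(1-\frac{2\bar C}{v_{\min}}\gamma-4\kappa\gamma^2\Big)\mathbb E\|a\|^2 .
$$

The last parenthesis is positive in both cases of Corollary 1. Summing as in Section A.4 gives

$$
\sum_{t=1}^T\gamma_t\mathbb E[\bar{\mathcal E}_t]\le2F_0+\gamma_1R_0+\Sigma\sum_{t=1}^T\gamma_t .
$$

Dividing by four yields (A) and (B). ∎
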